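# Learning Value-at-Risk from Twin Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrera, Crépey, Gobet, Nguyen and Saadeddine validate a learned conditional value-at-risk (VaR) by its distance in $p$-values to the true one, estimated from two conditionally independent copies of the loss. We ask what such copies are worth for training, with no moment, density or smoothness assumption. For $n$ scenarios and a hypothesis space of dimension $d$, a second copy lowers the minimax distance from $(d/n)^{1/4}$ to $(d/n)^{3/8}$. No fixed number of further copies improves this exponent. We determine the minimax risk jointly in $n$, $d$, the number $k$ of copies and the approximation error. Further copies do reduce large errors: the minimax probability of a grossly miscalibrated scenario is $(d/n)^{1-2^{-k}}$. Finally, with $N$ simulations allocated freely, at most $K\ge2$ per scenario, the minimax squared distance is $(d/N)^{3/4}K^{-1/2}+d/N$. All these rates hold up to logarithmic factors.

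## 1 Introduction

**Motivation.** Let $Y$ be a loss, $X$ a scenario and $\alpha\in(0,1)$ a confidence level. A predictor $f$ of the conditional VaR should be exceeded with probability $1-\alpha$ in every scenario. Its error at $x$ is therefore
$$p_f(x)=\mathrm P[Y\le f(x)\mid X=x]-\alpha .$$
Barrera et al. (2022, Proposition 3.4) show that the $L^2$ norm of $p_f$, their distance in $p$-values, can be estimated without knowing the VaR. It suffices to simulate two copies of $Y$ per scenario. Their training, however, uses one copy and the pinball loss.

A simulator that supplies twins for validation can also supply them for training. Does this help, and do triplets help more? In least-squares regression, a second copy only halves the noise variance. For the VaR we find that it changes the rate of convergence.

**Contributions in relation to the literature.** Suppose that the hypothesis space has dimension $d$ and contains the VaR. Up to a logarithm, the minimax risks are the following powers of $d/n$.

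| Loss | 1 copy | 2 copies | 3 copies | $k\ge3$ copies |
|---|---|---|---|---|
| $\mathrm E\lvert p_f\rvert$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| $\mathrm E\,p_f^2$ | $1/2$ | $3/4$ | $3/4$ | $3/4$ |
| $\mathrm E\lvert p_f\rvert^3$ | $1/2$ | $3/4$ | $7/8$ | $7/8$ |
| $\mathrm P[\lvert p_f\rvert\ge(\alpha\wedge(1-\alpha))/4]$ | $1/2$ | $3/4$ | $7/8$ | $1-2^{-k}$ |

The first column is only a benchmark. The contribution of this paper concerns $k\ge2$. It also includes an oracle inequality with leading constant one, the optimal dependence on $k$, and the optimal use of a simulation budget.

In conformal prediction, $\mathrm E\,p_f^2$ is called the mean squared conditional error. Kiyani, Pappas and Hassani (2024) bound it by a multiple of the excess pinball risk when the conditional densities are bounded above. Combined with excess risk bounds such as those of Barrera et al., this gives the rate $n^{-1/4}$ for the distance. Faster rates are available when the densities are also bounded below (see Steinwart and Christmann, 2011). Recent coverage bounds proceed through the estimation error of the quantile or through smoothness in $x$ (Min, Peng and Zou, 2026; Isaev et al., 2026; Ohn, 2026). These works use one response per covariate. We beat $n^{-1/4}$ with neither density bound and with no smoothness.

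Estimating a squared conditional mean by a product of two copies is an old device (see Baird, 1995). Losses of several observations are studied by Casalaina-Martin et al. (2017), and Johnson et al. (2024) train on pairs to quantify uncertainty. Closest in aim, Lee, Barber and Willett (2023) use repeated measurements to bound the second moment of the conditional miscoverage from above. They do not give minimax rates for its distance to the nominal level.

Several of our tools are adapted from earlier work. The penalty below is a form of regression depth (Rousseeuw and Hubert, 1999), analysed in the manner of Yatracos (1985). The lower bounds combine Assouad's method with the hidden random labels used in distribution-free inference (see Barber, 2020). The geometric allocation of Section 5 follows multilevel Monte Carlo (Giles, 2008).

**Outline of the paper.** Section 2 defines the learning scheme and Section 3 shows that it is optimal. Section 4 treats higher moments of the error, and Section 5 the simulation budget. Appendix A contains a deviation inequality and Appendix B the remaining proofs.

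## 2 A Twin Learning Algorithm for VaR

Let $X$ take values in a Polish space $\mathcal X$, and let $\|\cdot\|_r$ be the $L^r(\mathrm P_X)$ norm. Put $\alpha_*=\alpha\wedge(1-\alpha)$. The letters $c,C$ denote positive constants that depend at most on $\alpha$.

We observe $n$ i.i.d. realisations of $Z=(X,Y^{(1)},\dots,Y^{(k)})$, where the $Y^{(j)}$ are independent copies of $Y$ given $X$. We write $P_nh$ and $Ph$ for the empirical and true means of $h(Z)$. In $Ph$, a data-dependent $h$ is held fixed.

Fix a hypothesis space $\mathcal F$ of measurable functions $\mathcal X\to\mathbb R$, subject to the usual measurability conventions for suprema, and let $1\le d\le n$. Upper bounds use the first assumption below, and lower bounds use the second.

**Assumption 2.1.** The subgraphs $\{(x,y):y\le f(x)\}$, $f\in\mathcal F$, have Vapnik–Chervonenkis (VC) dimension at most $d$. So do the sets $\{x:f(x)<g(x)\}$, $f,g\in\mathcal F$.

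**Assumption 2.2.** The space $\mathcal X$ has no isolated point, the functions in $\mathcal F$ are continuous, and their subgraphs shatter some $d$ points.

*Remark 2.1.* A $d$-dimensional linear space of continuous functions on a Euclidean space satisfies both assumptions. ReLU networks with $W$ parameters and $L$ layers satisfy Assumption 2.1 with $d=O(WL\log W)$ (Bartlett et al., 2019), because $f(x)-y$ and $g(x)-f(x)$ are networks of comparable size. They satisfy Assumption 2.2 with $d$ equal to their pseudo-dimension.

**Definition 2.3.** For $\eta\in[0,1]$, $\mathcal P(\eta)$ is the set of all laws of $(X,Y)$ for which some $f\in\mathcal F$ has $\|p_f\|_2\le\eta$.

In particular, $\mathcal P(0)$ contains every law with continuous conditional distributions whose VaR lies in $\mathcal F$.

Put $m=1\vee\lfloor k/2\rfloor$ and
$$\xi_f^{(j)}=\mathbf 1_{Y^{(j)}\le f(X)}-\alpha,\qquad A_f=\frac1m\sum_{j=1}^m\xi_f^{(j)},\qquad B_f=\frac1m\sum_{j=m+1}^{2m}\xi_f^{(j)},$$
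where $B_f$ requires $k\ge2$. We abbreviate $\operatorname{sgn}(f(X)-g(X))$ to $\operatorname{sgn}(f-g)$, with $\operatorname{sgn}0=0$.

**Lemma 2.1.** *For measurable $f$ and $g$,*
$$|A_f-A_g|=\operatorname{sgn}(f-g)A_f+\operatorname{sgn}(g-f)A_g,\qquad P|A_f-A_g|=\|p_f-p_g\|_1. \tag{2.1}$$
*If $k\ge2$, then $P[A_fB_f]=\|p_f\|_2^2$ and*
$$P(A_fB_f-A_gB_g)^2\le6\|p_f\|_2^2+6\|p_g\|_2^2+m^{-2}\|p_f-p_g\|_1. \tag{2.2}$$

*Proof.* Since $A_f$ is nondecreasing in $f(X)$, we get (2.1). Given $X$, the variables $A_f$ and $B_f$ are independent with mean $p_f$, and $m|A_f-A_g|$ is binomial with parameter $\Delta=|p_f-p_g|$. Hence
$$\mathrm E[A_f^2\mid X]\le p_f^2+\frac1{4m},\qquad \mathrm E[(A_f-A_g)^2\mid X]\le\Delta^2+\frac\Delta m . \tag{2.3}$$
Write $A_fB_f-A_gB_g=(A_f-A_g)B_f+A_g(B_f-B_g)$. Its conditional second moment is at most
$$2\Big(\Delta^2+\frac\Delta m\Big)\Big(p_f^2+p_g^2+\frac1{2m}\Big).$$
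Now use $\Delta\le1$ and $\Delta^2\le2(p_f^2+p_g^2)$. □

**The twin learning scheme.** For $\delta\in(0,1)$, let
$$\varepsilon=\frac{256}{n}\Big(d\log\frac{6nk}{d}+\log\frac{3k}{\delta}\Big),\qquad S_n(f)=\sup_{g\in\mathcal F}P_n[\operatorname{sgn}(f-g)A_f]\ge0. \tag{2.4}$$
For $k\ge2$, define
$$\hat q\in\operatorname*{argmin}_{f\in\mathcal F}\Big\{P_n[A_fB_f]+\frac1m\sqrt{2\varepsilon S_n(f)}\Big\}. \tag{2.5}$$
The criterion takes finitely many values, so a minimiser exists. For $k=2$, its first term is exactly the validation statistic of Barrera et al. The penalty offsets the last term of (2.2).

*Example 2.2.* To recalibrate a given predictor $f_0$, take $\mathcal F=\{f_0+\beta:\beta\in\mathbb R\}$. Then $S_n(f)=|P_nA_f|$, and (2.5) is solved by scanning the sorted residuals. All the exponents in this paper already occur for this space.

*Example 2.3.* Pinball regression on the pooled copies is not uniformly consistent over $\mathcal P(0)$. Take $\mathcal F=\{x\mapsto\beta x\}$, $X$ uniform on $\{\sigma,1\}$, and $Y=X^2V$ with $V$ independent and uniform on $[-\alpha,1-\alpha]$. The VaR is $0$, and $|\beta|\ge\sigma$ forces $|p_f(\sigma)|\ge\alpha_*$.

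Let $N_1$ be the number of copies at $X=1$, of which $N_-$ are negative. Fix $n,k$ and let $\sigma\downarrow0$. With probability tending to one, the pinball objective has slope proportional to $N_--\alpha N_1+O(nk\sigma)$ throughout $[-\sigma,\sigma]$. If also $N_-\ne\alpha N_1$, an event of probability at least $\alpha_*/2$, it has no minimiser in $(-\sigma,\sigma)$. Its worst-case mean squared distance is thus at least $\alpha_*^3/4$ for all $n$ and $k$.

## 3 Convergence Analysis

### 3.1 An A Priori Error Bound

**Theorem 3.1.** *Let Assumption 2.1 hold and $k\ge2$. For every law of $(X,Y)$, with probability at least $1-\delta$,*
$$\|p_{\hat q}\|_2\le\inf_{f\in\mathcal F}\Big(\|p_f\|_2^2+\frac{4\sqrt{\varepsilon\|p_f\|_2}}{m}+\frac{2\varepsilon^{3/4}}{m^{5/4}}\Big)^{1/2}+5\sqrt\varepsilon .$$

*Proof.* See Section B.1. □

The scheme does not need to know the approximation error, which enters the bound with leading constant one.

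### 3.2 The Minimax Risk

Each term of Theorem 3.1 is necessary. Define
$$\mathcal R(n,k,\eta)=\inf_{\hat f}\ \sup_{\mathcal P(\eta)}\ \mathrm E\|p_{\hat f}\|_2^2 ,$$
where $\hat f$ may be randomised and need not belong to $\mathcal F$.

**Theorem 3.2.** *Put $\varrho=d/n$ and*
$$\psi=\begin{cases}\eta+\sqrt\varrho,&k=1,\\[1mm] \eta^2+\dfrac{\sqrt{\varrho\eta}}{k}+\dfrac{\varrho^{3/4}}{k^{5/4}}+\varrho,&k\ge2.\end{cases}$$

**(i)** *Under Assumption 2.1, $\mathcal R(n,k,\eta)\le C\log(2nk)\,\psi$.*

**(ii)** *Under Assumption 2.2, $\mathcal R(n,k,\eta)\ge c\,\psi$.*

*Proof.* See Section B.3. □

**One copy versus two.** For $\eta=0$, distance $t$ requires about $d\,t^{-4}$ simulations with one copy and $d\,t^{-8/3}$ with twins. For $\eta>0$, one copy leaves a worst-case distance of order $\sqrt\eta$ however large $n$ is, while twins reach $\eta$.

The least favourable laws show where the exponent comes from. Take $d=1$ and two candidate VaRs. A hidden fraction $n^{-1/4}$ of the scenarios puts mass $n^{-1/4}$ between the candidates, and the other scenarios put none. About $\sqrt n$ draws fall in this gap. Their twins carry a bias of order $n^{-1/4}$, which is just at the limit of detection. The wrong candidate has squared distance $n^{-3/4}$.

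*Remark 3.1.* The laws used in (ii) have bounded losses and bounded conditional densities, with bounds depending only on $\mathcal F$. Upper bounds on tails or densities therefore do not improve the exponents of $n$. These laws have no density lower bound, and they vary irregularly with $x$.

## 4 Learning With More Than Two Copies

A third copy does not improve the exponent $3/8$, but it makes large errors rarer. Put $I_0=1$ and
$$I_j(f,g)=\prod_{i=1}^j|\xi_f^{(i)}-\xi_g^{(i)}|,$$
the indicator that the first $j$ copies all fall between $f(X)$ and $g(X)$. Let $\check q$ minimise over $\mathcal F$ the criterion
$$V_n(f)=\max_{1\le j\le k}\ \sup_{g\in\mathcal F}\ \frac{P_n\big[I_{j-1}(f,g)\operatorname{sgn}(f-g)\,\xi_f^{(j)}\big]}{\sqrt{P_nI_{j-1}(f,g)+\varepsilon}},$$
which again takes finitely many values. Thus copy $j$ backtests $f$ on the scenarios where all earlier copies separated $f$ from a competitor.

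Let $\kappa_k$ be the piecewise linear function with $\kappa_k(j)=1-2^{-j}$ for $j=0,\dots,k$, extended as a constant on $[k,\infty)$.

**Theorem 4.1.** *Let $k\ge1$.*

**(i)** *Under Assumption 2.1, for every law in $\mathcal P(0)$, with probability at least $1-\delta$, for all $r\ge1$ and $t>0$,*
$$\|p_{\check q}\|_r^r\le147\,\varepsilon^{\kappa_k(r)},\qquad \mathrm P_X\big[|p_{\check q}|\ge t\big]\le147\,t^{-k}\varepsilon^{1-2^{-k}} .$$

**(ii)** *Under Assumption 2.2, for every estimator $\hat f$ and every $r\ge1$,*
$$\sup_{\mathcal P(0)}\mathrm E\|p_{\hat f}\|_r^r\ge c^k\Big(\frac{\alpha_*}4\Big)^r\varrho^{\kappa_k(r)},\qquad \sup_{\mathcal P(0)}\mathrm P\Big[|p_{\hat f}(X)|\ge\frac{\alpha_*}4\Big]\ge c^k\varrho^{1-2^{-k}} .$$

*Proof.* See Section B.4. □

*Remark 4.1.* Fix $d$ and $\alpha$. With $k=\lceil\log_2\log n\rceil$ copies, the probability that $|p_{\check q}(X)|\ge\alpha_*/4$ is at most $(\log n)^{O(1)}/n$. No estimator achieves this with $k\le(1-\gamma)\log_2\log n$ for a fixed $\gamma>0$, since then $n^{2^{-k}}\ge\exp((\log n)^\gamma)$.

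## 5 Learning Under a Simulation Budget

Suppose that $N\ge d$ draws of the loss are available, and put $\nu=d/N$. If every scenario receives $k\ge2$ copies, Theorem 3.2 gives the risk $\nu^{3/4}k^{-1/2}+\nu k$ over $\mathcal P(0)$. The best equal allocation is therefore $k\asymp\nu^{-1/6}$, with distance $\nu^{5/12}$, up to logarithms. Unequal allocations do better.

**Definition 5.1.** A *strategy with budget $N$ and cap $K$* observes i.i.d. scenarios $X_1,\dots,X_N$ and then makes at most $N$ draws. Each draw is a new copy of $Y$ at one of the $X_i$, chosen using all past observations. No scenario receives more than $K$ copies. We write $\mathcal R^*(N,K)$ for the infimum of $\sup_{\mathcal P(0)}\mathrm E\|p_{\hat f}\|_2^2$ over all such strategies and all estimators.

**Theorem 5.1.** *Let $K\ge2$ and $\psi^*=\nu^{3/4}K^{-1/2}+\nu$.*

**(i)** *Under Assumption 2.1, $\mathcal R^*(N,K)\le C\log^4(2N)\,\psi^*$, and an allocation fixed in advance achieves this bound.*

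**(ii)** *Under Assumption 2.2, $\mathcal R^*(N,K)\ge c\,\psi^*$.*

*Proof.* See Section B.5, which also defines the estimator. □

Up to logarithms, the parametric distance $\sqrt{d/N}$ is thus attainable with no density assumption, exactly when some scenarios may receive about $\sqrt{N/d}$ copies. Sequential allocation gains at most logarithmic factors.

## Conclusion

Twins improve the rate at which a VaR can be learned. Further copies reduce the probability of a large error, and a geometric allocation of copies restores the parametric rate up to logarithms.

These results concern the number of simulations. We do not give an efficient minimisation algorithm for general hypothesis spaces. The logarithmic gaps and the optimal dependence on $\alpha$ remain open.

## Appendix A. A Uniform Deviation Inequality

The following is a version of the classical relative deviation bound of Vapnik and Chervonenkis.

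**Lemma A.1.** *Let $\mathcal H$ be a class of $[-1,1]$-valued functions with at most $S$ distinct restrictions to any $2n$ points, and let $\varepsilon\ge\frac{64}n\log(8S/\delta)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$|P_nh-Ph|\le\sqrt{\varepsilon Ph^2}+\varepsilon, \tag{A.1}$$
*and every nonnegative $h\in\mathcal H$ satisfies*
$$Ph\le2P_nh+3\varepsilon. \tag{A.2}$$

*Proof.* Put $\gamma=\log(8S/\delta)/n\ge1/n$. Suppose that some $h$ violates
$$|P_nh-Ph|\le2\sqrt{\gamma P_nh^2}+6\sqrt{\gamma Ph^2}. \tag{A.3}$$
By the Chebyshev and Markov inequalities, an independent sample satisfies $|P_n'h-Ph|\le2\sqrt{\gamma Ph^2}$ and $P_n'h^2\le4Ph^2$ with probability at least $1/2$. In that case
$$|P_nh-P_n'h|>2\sqrt{\gamma(P_nh^2+P_n'h^2)}.$$
By random swaps between the two samples, Hoeffding's inequality and a union bound, the probability that this happens for some $h$ is at most $2Se^{-n\gamma}$. So (A.3) holds on $\mathcal H$ with probability at least $1-\delta/2$. The same is true on $\{h^2:h\in\mathcal H\}$.

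Write $x^2=P_nh^2$ and $y^2=Ph^2$ with $x,y\ge0$. Since $h^4\le h^2$, (A.3) for $h^2$ gives $x^2-y^2\le\sqrt\gamma(2x+6y)$, whence $x\le y+4\sqrt\gamma$. Inserting this in (A.3) gives (A.1). For $h\ge0$, use $\sqrt{\varepsilon Ph^2}\le(\varepsilon+Ph)/2$. □

We apply the lemma to the following functions, for $f,g\in\mathcal F$ and $1\le j\le k$:
$$A_fB_f-A_gB_g,\qquad \operatorname{sgn}(f-g)A_f,\qquad |A_f-A_g|,\qquad I_j(f,g),\qquad I_{j-1}(f,g)\operatorname{sgn}(f-g)\xi_f^{(j)}.$$
For one fixed $\tau>0$, with $G_f=\{|A_f|\vee|B_f|\le\tau\}$, we also include
$$\mathbf 1_{G_f^c},\qquad (2\tau^2)^{-1}(A_fB_f-A_gB_g)\mathbf 1_{G_f\cap G_g}.$$
Functions involving $B$ are omitted when $k=1$. All are bounded by one, because $A_fB_f$ ranges in an interval of length $\alpha\vee(1-\alpha)$.

On $2n$ scenarios, these functions are determined by the traces of two subgraphs on $2nk$ points and the traces of $\{f<g\}$ and $\{g<f\}$ on $2n$ points. Sauer's lemma gives $S\le(2k+5)(6nk/d)^{4d}$, so the $\varepsilon$ of (2.4) is admissible. We call the resulting event $\mathcal E$.

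## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 3.1

We may assume $\varepsilon\le1$, and we work on $\mathcal E$. By (2.1) and (A.2), all $f,g\in\mathcal F$ satisfy
$$\|p_f-p_g\|_1\le2S_n(f)+2S_n(g)+3\varepsilon. \tag{B.1}$$
Fix $f\in\mathcal F$ and put $\eta=\|p_f\|_2$. By (A.1) and (2.3),
$$S_n(f)\le\eta+\sqrt{\varepsilon\big(\eta^2+\tfrac1{4m}\big)}+\varepsilon\le2\eta+\tfrac12\sqrt{\varepsilon/m}+\varepsilon. \tag{B.2}$$

Let $\operatorname{pen}$ denote the penalty in (2.5), and put $x=\|p_{\hat q}\|_2$ and $h=A_{\hat q}B_{\hat q}-A_fB_f$. By (2.2) and (B.1),
$$\sqrt{\varepsilon Ph^2}\le\sqrt{6\varepsilon}\,(x+\eta)+\operatorname{pen}(\hat q)+\operatorname{pen}(f)+\sqrt3\,\varepsilon .$$
The definition of $\hat q$ gives $P_nh\le\operatorname{pen}(f)-\operatorname{pen}(\hat q)$. Since $Ph=x^2-\eta^2$, (A.1) yields
$$x^2-\eta^2\le\sqrt{6\varepsilon}\,(x+\eta)+2\operatorname{pen}(f)+3\varepsilon .$$
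By (B.2), the last two terms sum to at most $u+6\varepsilon$, where $u=4\sqrt{\varepsilon\eta}/m+2\varepsilon^{3/4}m^{-5/4}$. Completing squares gives
$$\big(x-\tfrac12\sqrt{6\varepsilon}\big)^2\le\big(\eta+\tfrac12\sqrt{6\varepsilon}\big)^2+u+6\varepsilon .$$
Hence $x\le\sqrt{\eta^2+u}+2\sqrt{6\varepsilon}$. □

### B.2 A Family of Hard Laws

Let Assumption 2.2 hold. Shattered points have distinct first coordinates. By continuity, there are disjoint nonempty open sets $O_1,\dots,O_d$, numbers $u_j<v_j$ and $M$, and functions $f_\theta\in\mathcal F$ for $\theta\in\{0,1\}^d$, such that on $O_j$
$$-M<f_\theta<u_j\ \text{ if }\theta_j=0,\qquad v_j<f_\theta<M\ \text{ if }\theta_j=1.$$
At a point of $O_j$, a copy is *low*, *middle* or *high* if it is drawn uniformly from $[-M-1,-M]$, $[u_j,v_j]$ or $[M,M+1]$, respectively.

Fix $b\in[0,\alpha_*]$. Each point has a *type* $\Delta\in[0,\alpha_*/2]$. At a point of $O_j$ with type $\Delta$, a copy is middle with probability $\Delta$. Given that it is not middle, it is low with probability
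$$\alpha+(\alpha-\theta_j)\zeta,\qquad\text{where }\zeta=\frac{\Delta}{1-\Delta}-b,$$
and high otherwise. Then $p_{f_\theta}=-(\alpha-\theta_j)(1-\Delta)b$, so $|p_{f_\theta}|\le b$.

Choose $T$ points in each $O_j$, and let $X$ be uniform on these $dT$ points. Give the points i.i.d. types. Every realisation of the types defines a law in $\mathcal P(b)$.

In the *ideal model*, each sampled scenario instead receives a fresh independent type. Let $\mathbf P_\theta$ be the law of the observations in that model, and let $\theta^j$ be $\theta$ with coordinate $j$ flipped.

**Lemma B.1.** *Suppose that, for every $T$, the total variation distance $\mathrm{TV}(\mathbf P_\theta,\mathbf P_{\theta^j})$ is at most $1/2$ on average over $\theta$ and $j$. Then, for every estimator and every nondecreasing $\varphi:[0,1]\to[0,1]$,*
$$\sup_{\mathcal P(b)}\mathrm E\,\varphi(|p_{\hat f}(X)|)\ge\tfrac14\,\mathrm E\,\varphi\big((\Delta/2-b)^+\big).$$

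*Proof.* Draw $\theta$ uniformly. The two models coincide when the training scenarios and the test scenario $X$ are distinct. The probability of this tends to one as $T\to\infty$, so it suffices to work in the ideal model.

Given $X=x\in O_j$, guess $\theta_j=1$ if and only if $\hat f(x)\ge(u_j+v_j)/2$. By the hypothesis, this guess is wrong with overall probability at least $1/4$. When it is wrong, at least half the middle mass lies between $\hat f(x)$ and $f_\theta(x)$, so $|p_{\hat f}(x)|\ge\Delta/2-b$. The type of the test scenario is independent of this event. □

For $n$ scenarios with $k$ copies, let $W_0$ and $W_1$ be the laws of the word in $\{\text{low},\text{middle},\text{high}\}^k$ when $\theta_j=0$ and $\theta_j=1$. Let $H$ be the Hellinger distance, $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Positions within the three intervals carry no information, so $H^2(\mathbf P_\theta,\mathbf P_{\theta^j})\le(n/d)H^2(W_0,W_1)$. Since $\mathrm{TV}\le H$, Lemma B.1 applies whenever
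$$H^2(W_0,W_1)\le\varrho/4. \tag{B.3}$$

**Lemma B.2.** *If $D$ is the number of middle copies, then*
$$H^2(W_0,W_1)\le4\,\mathrm E\sum_{i=1}^{k-D}\binom{k-D}{i}\alpha_*^{-i}\big(\mathrm E[\zeta^i\mid D]\big)^2. \tag{B.4}$$

*Proof.* The set of middle positions has the same law under $W_0$ and $W_1$. Let $W$ keep this law and make the other letters independently low with probability $\alpha$. Put $e_l=1/\alpha$ for a low letter and $e_l=-1/(1-\alpha)$ for a high one. For $\vartheta\in\{0,1\}$,
$$\frac{dW_\vartheta}{dW}=\int\prod_{l\text{ not middle}}\big(1+(\alpha-\vartheta)z\,e_l\big)\ \mathrm P[\zeta\in dz\mid D].$$
Under $W$, given the middle positions, the $e_l$ are independent and centred, with $(\alpha-\vartheta)^2\mathrm Ee_l^2\le1/\alpha_*$. Expanding the product into orthogonal terms bounds $\chi^2(W_\vartheta\|W)$ by the expectation in (B.4). Conclude by $H^2\le\chi^2$ and the triangle inequality. □

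### B.3 Proof of Theorem 3.2

**(i)** Take $\delta=1/(2n)$. For $k\ge2$, apply Theorem 3.1 and $m\ge k/3$. For $k=1$, let $\hat f$ minimise $S_n$. Then (B.1) and (B.2) give $\|p_{\hat f}\|_2^2\le\|p_{\hat f}\|_1\le C(\eta+\sqrt\varepsilon)$ on $\mathcal E$.

**(ii)** Let $\Delta=s$ with probability $w\le1/8$, and $\Delta=0$ otherwise. Put $z=s/(1-s)$ and $w'=\mathrm P[\Delta=s\mid D=0]\le w$. We take either $b=0$ or $b=w'z$. In both cases $b\le4ws/3\le s/6$, so under (B.3) Lemma B.1 gives a risk of at least $ws^2/36$.

Suppose that $kz^2\le\alpha_*$. We bound (B.4) on two events.

- The event $D\ge1$ has probability at most $kws$. On it $0\le\zeta\le z$, and the sum is at most $(1+z^2/\alpha_*)^{k-1}-1\le2(k-1)z^2/\alpha_*$.
- On $D=0$, the term $i=1$ vanishes if $b=w'z$, and is at most $kw^2z^2/\alpha_*$ if $b=0$. For $i\ge2$ we have $|\mathrm E[\zeta^i\mid D=0]|\le z^{i-2}\mathrm E[\zeta^2\mid D=0]\le wz^i$. These terms sum to at most $k(k-1)w^2z^4/\alpha_*^2$.

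Therefore
$$H^2(W_0,W_1)\le C\big(k(k-1)ws^3+kw^2s^2\,\mathbf 1_{b=0}\big). \tag{B.5}$$

Let $c_0$ be a sufficiently small constant. For $k=1$, take $s=c_0$. The choice $w=c_0\sqrt\varrho$, $b=0$ gives the term $\sqrt\varrho$. The choice $w=c_0\eta$, $b=w'z$ gives the term $\eta$.

For $k\ge2$, it suffices to obtain the largest of the four terms of $\psi$.

*The term $\eta^2$.* Give every point the type $s=\alpha_*\eta/2$ and take $b=0$. Draw the bit $\theta_j$ independently for each point, instead of once for each $O_j$. Every $f_\theta$ then has $|p_{f_\theta}|\le s\le\eta$. The bit of an unseen point is independent of the data, so the proof of Lemma B.1 gives a risk of at least $s^2/8$.

*The term $\varrho$.* Take $s=\alpha_*/2$, $w=\varrho/8$ and $b=0$. The laws $W_0$ and $W_1$ share the component $\Delta=0$. Hence $H^2\le2\,\mathrm{TV}\le2w$, which is (B.3).

*The two other terms.* Each equals $\mu\sigma$ with $\sigma=k^{-1}\sqrt{\varrho/\mu}$, where $\mu=\eta$ or $\mu=\sqrt{\varrho/k}$. Suppose that this term is the largest. Then $\mu\sigma\ge\varrho$ gives $\sigma\le k^{-2}$, and $\mu\sigma\ge\eta^2\vee\varrho\ge\mu^2$ gives $\mu\le\sigma$. We may therefore take
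$$s=c_0\sigma,\qquad w=c_0\mu/\sigma .$$
Take $b=w'z\le\eta$ in the first case and $b=0$ in the second. The right side of (B.5) is at most $Cc_0^4\varrho$, so (B.3) holds. The risk is at least $c_0^3\mu\sigma/36$. □

### B.4 Proof of Theorem 4.1

**(i)** Assume $\varepsilon\le1$, work on $\mathcal E$, and let $q\in\mathcal F$ satisfy $p_q=0$. By conditional independence, $h=I_{j-1}(q,g)\operatorname{sgn}(q-g)\xi_q^{(j)}$ has $Ph=0$. By (A.2),
$$Ph^2\le PI_{j-1}(q,g)\le3\big(P_nI_{j-1}(q,g)+\varepsilon\big).$$
Hence (A.1) gives $V_n(\check q)\le V_n(q)\le3\sqrt\varepsilon$.

As in (2.1), the products $I_j=I_j(\check q,q)$ satisfy
$$I_j=I_{j-1}\operatorname{sgn}(\check q-q)\,\xi_{\check q}^{(j)}+I_{j-1}\operatorname{sgn}(q-\check q)\,\xi_q^{(j)} .$$
So $x_j=P_nI_j+\varepsilon$ obeys
$$x_j\le6\sqrt{\varepsilon x_{j-1}}+\varepsilon\le7\sqrt{\varepsilon x_{j-1}},\qquad x_0\le2 .$$
By induction, $x_j\le49\,\varepsilon^{1-2^{-j}}$. Conditional independence and (A.2) give $\|p_{\check q}\|_j^j=PI_j\le3x_j$.

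Hölder's inequality covers non-integer $r\le k$, and $|p_{\check q}|\le1$ covers $r>k$. Markov's inequality with $r=k$ gives the tail bound.

**(ii)** For $\lambda\in(0,1]$, put $\mu_i=\lambda^{1-2^{-i}}$ for $0\le i\le k$, so that $\mu_{i+1}^2/\mu_i=\lambda$. Define
$$t_j=\mu_j/\mu_{j-1}\quad(1\le j\le k),\qquad t_{k+1}=1,\qquad w_j=\mu_{j-1}/t_j^{\,j-1}\quad(1\le j\le k+1).$$
The $t_j$ are nondecreasing. Hence $w_jt_j^i\le\mu_i$ for $0\le i\le k$, with equality at $i=j-1$. In particular $1\le\sum_jw_j\le k+1$.

Take $b=0$ and $s=\alpha_*/2$, and let $\Delta=st_j$ with probability proportional to $w_j$. Then
$$\frac{s^i\mu_i}{k+1}\le\mathrm E\Delta^i\le(k+1)s^i\mu_i\qquad(0\le i\le k).$$
The expectation in (B.4) equals
$$\sum_{l=0}^{k-1}\sum_{i=1}^{k-l}\binom kl\binom{k-l}i\alpha_*^{-i}\,\frac{\big(\mathrm E[\Delta^{l+i}(1-\Delta)^{k-l-i}]\big)^2}{\mathrm E[\Delta^l(1-\Delta)^{k-l}]} .$$
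Since $\Delta\le1/4$, each fraction is at most $(4/3)^k(\mathrm E\Delta^{l+1})^2/\mathrm E\Delta^l\le(4/3)^k(k+1)^3\lambda$. The coefficients sum to at most $(2+1/\alpha_*)^k$. So $H^2(W_0,W_1)\le C^k\lambda$ with $C\ge1$, and (B.3) holds for $\lambda=\varrho/(4C^k)$.

Choose $j\le k$ with $r\in[j-1,j]$, or $j=k+1$ if $r>k$. Then $w_jt_j^r=\lambda^{\kappa_k(r)}$. Consequently
$$\mathrm E(\Delta/2)^r\ge\Big(\frac{\alpha_*}4\Big)^r\frac{\lambda^{\kappa_k(r)}}{k+1},\qquad \mathrm P\Big[\frac\Delta2\ge\frac{\alpha_*}4\Big]\ge\frac{\mu_k}{k+1}.$$
Lemma B.1 gives both claims. □

### B.5 Proof of Theorem 5.1

**(i)** We may assume $N\ge16d$. Replace $K$ by the largest power $2^J\le K\wedge\nu^{-1/2}$, which changes $\psi^*$ by a bounded factor. Put $\ell=\log N$.

*The estimator.* Level $j\in\{1,\dots,J\}$ has $\lfloor N/(J2^j)\rfloor\ge d$ scenarios with $2^j$ copies each. Let $\varepsilon_j$ be (2.4) for this level with $\delta=N^{-2}$, and put $\tau_j^2=4\ell\,2^{-j}$. Then
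$$\varepsilon_j\le C\ell^2\nu2^j,\qquad \tau_j^2\varepsilon_j\le C\ell^3\nu .$$
Symbols without a level index refer to level $J$. Call $f\in\mathcal F$ *admissible* if

- $|A_f|\vee|B_f|\le\tau_j$ on every scenario of every level $j$, and
- $S_n(f)\le\sqrt{\varepsilon/m}+\varepsilon$.

Let $\hat f$ minimise $P_n[A_fB_f]$ over the admissible functions. If there is none, choose $\hat f$ arbitrarily.

For any fixed $f$, Hoeffding's inequality gives, at level $j$,
$$\mathrm P\big[|A_f-p_f(X)|>\tau_j\mid X\big]\le2N^{-4}, \tag{B.6}$$
and likewise for $B_f$. Let $q\in\mathcal F$ have $p_q=0$. By (B.2) and (B.6), with probability at least $1-2/N$, the event $\mathcal E$ holds at every level and $q$ is admissible. We work on this event and write $p=p_{\hat f}$.

*Large errors.* At level $j$, the set $G_{\hat f}^c$ contains no observation, so its probability is at most $3\varepsilon_j$ by (A.2). By (B.6), its conditional probability is at least $1/2$ wherever $|p|>2\tau_j$. Thus $\mathrm P_X[|p|>2\tau_j]\le6\varepsilon_j$. Since $2\tau_1\ge1$,
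$$P\big[p^2\mathbf 1_{|p|>2\tau}\big]\le\sum_{j=2}^J24\,\tau_{j-1}^2\varepsilon_j\le C\ell^4\nu. \tag{B.7}$$

*Small errors.* By (B.1), admissibility and $K\le\nu^{-1/2}$, we have $\|p\|_1\le C\ell^2\sqrt\nu$. Put $h=A_{\hat f}B_{\hat f}-A_qB_q$, $G=G_{\hat f}\cap G_q$ and $R=Ph=\|p\|_2^2$.

All observations lie in $G$, so $P_n[h\mathbf 1_G]\le0$ and $P\mathbf 1_{G^c}\le6\varepsilon$. On $G$ we have $|h|\le\tau(|A_{\hat f}-A_q|+|B_{\hat f}-B_q|)$. Applying (A.1) to $h\mathbf 1_G/(2\tau^2)$ and using (2.3),
$$P[h\mathbf 1_G]\le2\tau\sqrt{\varepsilon(R+\|p\|_1/m)}+2\tau^2\varepsilon .$$
By (B.6), outside a set of probability $8N^{-4}$,
$$|h|\le(|p|+\tau)^2+\tau^2\le11\tau^2+2p^2\mathbf 1_{|p|>2\tau}.$$
With (B.7), this gives $P[h\mathbf 1_{G^c}]\le C\ell^4\nu$. Altogether,
$$R\le C\sqrt{\ell^3\nu\big(R+\ell^2\sqrt\nu/K\big)}+C\ell^4\nu ,$$
so $R\le C\ell^4\psi^*$. The exceptional event adds at most $2/N$ to the risk.

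**(ii)** We use Lemma B.1 with $b=0$. Let $N_j$ be the number of draws made in $O_j$, so that $\sum_jN_j\le N$. By the Pinsker and Jensen inequalities, the hypothesis of the lemma holds if
$$\mathrm{KL}(\mathbf P_\theta\|\mathbf P_{\theta^j})\le\tfrac\nu2\,\mathrm E_\theta N_j\quad\text{for all }\theta,j. \tag{B.8}$$

For the term $\nu$, take $\Delta\equiv c_0\sqrt\nu$. By the chain rule, each draw in $O_j$ contributes at most $Cc_0^2\nu$ to the divergence. So (B.8) holds for small $c_0$, and the risk is at least $c_0^2\nu/16$.

The other term dominates only if $K\le\nu^{-1/2}$. In that case use the two types of Section B.3 with
$$s=c_0\nu^{1/4}K^{-1/2},\qquad w=c_0\nu^{1/4}K^{1/2},$$
so that $w=Ks\le c_0$.

Consider a draw at a scenario in $O_j$. Let $\omega_\vartheta$ be the posterior probability that its type is $s$ when $\theta_j=\vartheta$. Types are independent and choices depend only on past observations, so $\omega_\vartheta$ depends only on this scenario's earlier copies. The two predictive laws of (low, middle, high) are
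$$(\alpha,\ \omega_0s,\ 1-\alpha-\omega_0s)\qquad\text{and}\qquad(\alpha-\omega_1s,\ \omega_1s,\ 1-\alpha).$$
Since $\mathrm{KL}\le\chi^2$, the draw contributes at most
$$C\Big((\omega_0\vee\omega_1)^2s^2+\frac{s\,(\omega_0-\omega_1)^2}{\omega_0\wedge\omega_1}\Big). \tag{B.9}$$

*Draws up to the first middle copy.* Suppose that the scenario has shown $t=t_L+t_H$ copies, of which $t_L$ are low and $t_H$ are high. Then
$$\omega_\vartheta=\frac{w\Lambda_\vartheta}{1-w+w\Lambda_\vartheta},\qquad \Lambda_0=\Big(1-\frac s{1-\alpha}\Big)^{t_H},\qquad \Lambda_1=\Big(1-\frac s\alpha\Big)^{t_L}.$$
As $ts\le c_0$, both $\Lambda_\vartheta$ lie in $[1/2,1]$. Hence $\omega_\vartheta\in[w/2,w]$ and
$$|\omega_0-\omega_1|\le2w\,|\log\Lambda_0-\log\Lambda_1|\le Cws\,(|t_L-\alpha t|+1).$$

Let $U_t$ be the number of low copies among the first $t$, minus its mean given the type. Then $|t_L-\alpha t|\le|U_t|+1$, and (B.9) is at most $C\big(w^2s^2+ws^3(U_t^2+1)\big)$. If the scenario receives $\bar t\le K$ copies in all, orthogonality of martingale increments, given the types, yields
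$$\mathrm E_\theta\sum_{t<\bar t}U_t^2\le\sum_{t<K}\mathrm E_\theta U_{t\wedge\bar t}^2\le K\,\mathrm E_\theta\bar t .$$
These draws therefore contribute at most $C(w^2s^2+Kws^3)\,\mathrm E_\theta N_j$ in total.

*Later draws.* Now $\omega_0=\omega_1=1$, so (B.9) is at most $Cs^2$. A draw is the first middle copy of its scenario with conditional probability at most $ws$, and fewer than $K$ draws follow it at that scenario. The later draws thus contribute at most $CKws^3\,\mathrm E_\theta N_j$.

Since $w^2s^2=Kws^3=c_0^4\nu$, (B.8) holds for small $c_0$. Lemma B.1 gives a risk of at least $ws^2/16=c_0^3\nu^{3/4}K^{-1/2}/16$. □
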